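# Under Fast Adaptation, Curvature Mismatch Sets the Broadcast Rate of Event-based Distributed Optimization at Weakly Curved Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how often agents broadcast in the long run in the adaptive event-based algorithm of Wu, Li, Ding and Li, and whether nonconvex local costs increase the traffic. The costs are $C^2$ with a strictly convex sum. The least eigenvalue $\lambda$ of the mean Hessian at the minimizer satisfies $\lambda<\min\{1,\nu/2\}$, where $\nu$ is the decay rate in the trigger. For almost every initial state and every sufficiently large adaptation rate $k$, we determine the late inter-event times of each agent up to $O(1/k)$. They are given by a Poisson equation on the graph, whose source is the mismatch of the local Hessians in the slowest directions. An agent with a mismatch in all these directions keeps inter-event times of order $k^{-3/4}$. If no agent has any mismatch, all inter-event times tend to zero. Hence, in this regime, convex local costs force an unbounded broadcast rate at a degenerate minimizer, while a nonconvex splitting of the same global cost keeps the rate bounded.

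**Index Terms**—Distributed optimization, event-triggered communication, adaptive gains, inter-event times, nonconvex local costs.

## I. INTRODUCTION

In a distributed optimization problem (DOP), networked agents minimize the sum of their private costs. Event-triggered algorithms replace continuous communication by isolated broadcasts [2], [3]. Adaptive coupling gains remove the need for global constants and admit nonconvex local costs with a convex sum [4]; see [5] for a recent fixed-gain analysis of such costs. Wu *et al.* [1] combined the two techniques. Their trigger compares a gain-weighted sampling error with the local disagreement plus a term $\mu e^{-\nu t}$. They also observed that faster adaptation causes more communication [1, Remark 3].

Excluding Zeno behavior does not show that such a mechanism needs only finite bandwidth. For this type of trigger, Cheng and Li [6, Remark 6] give a lower bound on the inter-event times that tends to zero, and note that it ignores the disagreement term. Uniform lower bounds are known when the threshold decays more slowly than the closed loop [7], when it has a constant offset [2], or when the trigger is redesigned [8]. The actual asymptotic inter-event times have been found for planar linear systems [9], [10], and their minimal average can be bounded or computed for linear periodic event-triggered systems [11]. We know of no corresponding formula for a nonlinear network with asynchronous triggers.

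This paper asks whether the nonconvexity allowed in [1] is paid for in broadcasts. We answer by giving such a formula, on every connected graph and in every dimension. It requires a large adaptation rate, a generic initial state and $\lambda<\min\{1,\nu/2\}$. The last condition holds at every degenerate minimizer, whatever $\nu$ is. In this regime the exponential term becomes negligible and the disagreement term decides the outcome. Agents with similar curvature agree too well, so their thresholds collapse while they are still moving. At a degenerate minimizer only nonconvex costs can prevent this. In one example, destroying convexity reduces the number of broadcasts needed for accuracy $r$ from $\exp(\Omega(r^{-2}))$ to $\Theta(r^{-2})$.

Three ideas are borrowed. Evaluating a small relative threshold along a dominant eigendirection is the approach of [9]. The reduction of a strongly coupled network to its average is known as blended dynamics [12]. The cone arguments are standard in invariant manifold theory [13].

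Section II states the model. Section III proves the formula and its consequences, Section IV works out two examples, and Section V concludes.

## II. PROBLEM FORMULATION

There are $N\ge2$ agents with costs $f_i:\mathbf R^n\to\mathbf R$, and the DOP is to minimize $f=\sum_i f_i$.

*Assumption 1:* Each $f_i$ is $C^2$. The sum $f$ is strictly convex and has a minimizer $x^*$.

In particular, the sublevel sets of $f$ are compact. No global Lipschitz bound is assumed.

*Assumption 2:* The graph, with weights $a_{ij}=a_{ji}\ge0$, is connected.

The algorithm of [1] is

$$
\begin{aligned}
\dot x_i&=-\nabla f_i(x_i)-\sum_j c_{ij}a_{ij}(\tilde x_i-\tilde x_j)-v_i,\\
\dot v_i&=\sum_j c_{ij}a_{ij}(\tilde x_i-\tilde x_j),\qquad
\dot c_{ij}=k_{ij}a_{ij}\|\tilde x_i-\tilde x_j\|^2,
\end{aligned}\tag{1}
$$

where $\tilde x_i$ is the last state broadcast by agent $i$, $\sum_iv_i(0)=0$ and $c_{ij}(0)=c_{ji}(0)\ge0$. We take $k_{ij}=k\kappa_{ij}$ with fixed $\kappa_{ij}=\kappa_{ji}>0$, and call $k$ the adaptation rate. For fixed $\sigma,\mu,\nu>0$, put

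$$
e_i=\tilde x_i-x_i,\quad w_i=\sum_j(1+\sigma c_{ij})a_{ij},\quad p=\sqrt\mu\,e^{-\nu t/2},\quad |z|_i^2=\sum_ja_{ij}\|z_i-z_j\|^2 .
$$

Agent $i$ broadcasts at time $0$ and whenever

$$
T_i=w_i\|e_i\|^2-\tfrac14|\tilde x|_i^2-p^2\ge0. \tag{2}
$$

A broadcast may make a neighbor's $T_j$ nonnegative, and that neighbor then broadcasts at the same instant. The order of processing will not matter. Since $p>0$, each agent broadcasts at most once per instant, and afterwards all $T_i<0$. Let $t^i_l$ be the broadcast times of agent $i$, let $h^i_l=t^i_{l+1}-t^i_l$, and let $M_i(t)$ count its broadcasts in $[0,t]$.

Write $\operatorname{col}$ for vertical stacking, and define

$$
\bar H(s)=\tfrac1N\nabla^2f(s),\qquad D(s)=\operatorname{col}\big(\nabla^2f_i(s)-\bar H(s)\big),\qquad H_i=\nabla^2f_i(x^*).
$$

Let $\lambda\ge0$ be the least eigenvalue of $\bar H=\bar H(x^*)$. Let $P$ be the orthogonal projector onto its eigenspace $S$, and $Q=I-P$. Let $\lambda_+$ be the next eigenvalue, or $\lambda+1$ if $Q=0$. When $\lambda<1$, the *curvature mismatch* is

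$$
B=\frac{D(x^*)P}{1-\lambda}=\frac{\operatorname{col}\big((H_i-\lambda I)P\big)}{1-\lambda},\qquad \delta=\|B\|. \tag{3}
$$

The blocks of $B$ sum to zero.

*Assumption 3:* (a) $x_i(0)\ne x_j(0)$ on every edge. (b) Along the flow $\dot s=-g^0$, where $g^0=\frac1N\nabla f(s)$ and $s(0)=\frac1N\sum_ix_i(0)$, we have $g^0\neq0$ and $\|Qg^0(t)\|/\|g^0(t)\|\to0$.

If $Q=0$, for example if $n=1$, part (b) says only that $s(0)\ne x^*$.

*Lemma 1:* Under Assumption 1, Assumption 3 holds for almost every $x(0)$.

*Proof 1:* Only (b) with $Q\neq0$ needs an argument. Choose a sublevel set $U$ of $f$, with $x^*$ in its interior, on which $\|\bar H(s)-\bar H\|<(\lambda_+-\lambda)/4$. It is convex and forward invariant, and every trajectory enters it and converges to $x^*$.

In $U$, both $g^0$ and the difference of two trajectories solve an equation $\dot z=-A(t)z$. Here $\|A-\bar H\|<(\lambda_+-\lambda)/4$ and $A(t)\to\bar H$. The ratio $\theta=\|Qz\|/\|Pz\|$ satisfies

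$$
\dot\theta\le-(\lambda_+-\lambda)\theta+\|A-\bar H\|(1+\theta)^2 .
$$

So a nonzero solution that meets the cone $\theta\le1$ stays there, has $\theta\to0$, and decays with exponent exactly $\lambda$. A solution that never meets the cone satisfies $\|Qz\|'\le(-\lambda_++o(1))\|Qz\|$, and decays with exponent at least $\lambda_+$.

Two trajectories in $U$ that violate (b) therefore converge to $x^*$ with exponent at least $\lambda_+$, so their difference never meets the cone. Thus the violating points in $U$ lie on a Lipschitz graph over $S^\perp$, which is a null set. Its preimages under the flow at integer times are also null, because the flow maps are local $C^1$ diffeomorphisms. ∎

## III. MAIN RESULTS

Put $\varepsilon=k^{-1/4}$. The symbols $C$ and $O(\cdot)$ involve constants independent of $t$ and $k$, which may depend on all other data. The constant $C_k$ may also depend on $k$. The symbol $o(1)$ refers to $t\to\infty$ with $k$ fixed. Differential inequalities hold almost everywhere.

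Let $L_c$ be the Laplacian with weights $c_{ij}a_{ij}$, acting on stacked vectors, and let $\Pi$ subtract the block average. Define

$$
\bar x=\tfrac1N\sum_ix_i,\quad y=\Pi x,\quad g=\tfrac1N\nabla f(\bar x),\quad \zeta=y+v+\Pi\operatorname{col}(\nabla f_i(\bar x)).
$$

The sum $\sum_iv_i$ remains zero. While all $x_i$ stay in a fixed ball, $\nabla f_i(x_i)=\nabla f_i(\bar x)+O(\|y\|)$, and (1) gives

$$
\begin{aligned}
\dot{\bar x}&=-g+O(\|y\|),\qquad \dot g=\bar H(\bar x)\dot{\bar x},\\
\dot\zeta&=-\zeta-D(\bar x)g+O(\|y\|),\\
\dot y&=-L_c(y+e)-\zeta+O(\|y\|).
\end{aligned}\tag{4}
$$

We first prove convergence and find the size of the gains.

*Lemma 2:* Let Assumptions 1, 2 and 3(a) hold, and let $k$ be sufficiently large. The solution is global and free of Zeno behavior. Moreover, $\|x\|+\|v\|\le C$, every $x_i\to x^*$, and

$$
\int_0^\infty\|y\|^2\le C\varepsilon^2,\qquad f(\bar x(t))\le f(\bar x(t'))+C\varepsilon^2\quad(t\ge t'). \tag{5}
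$$

There are a time $t_0=O(\varepsilon^2)$ and a constant $b>0$, independent of $k$, such that for $t\ge t_0$,

$$
C^{-1}\varepsilon^{-2}\le c_{ij}\le C\varepsilon^{-2}\ \text{ on every edge},\qquad \|e\|\le C\varepsilon(\|y\|+p), \tag{6}
$$

$$
\|y\|'\le-b\varepsilon^{-2}\|y\|+\|\zeta\|+C\varepsilon^{-1}p. \tag{7}
$$

*Proof 2:* A broadcast requires $\|e_i\|\ge p/\sqrt{w_i}$. Hence events cannot accumulate in finite time while $x,v,c$ stay bounded.

Let $d_0>0$ be the least initial distance between neighbors. As long as $\|x_i-x_i(0)\|\le d_0/4$ and $\|v_i-v_i(0)\|\le1$ for all $i$, the sample difference on each edge has norm between $d_0/2$ and $C$. Therefore

$$
C^{-1}kt\le c_{ij}\le C(1+kt),\qquad \|\dot x\|+\|\dot v\|\le C(1+kt).
$$

By time $t_0=\theta_0\varepsilon^2$ the displacement is at most $C(\theta_0\varepsilon^2+\theta_0^2)$. For a small fixed $\theta_0$, these estimates thus persist until $t_0$. The gains are nondecreasing, so the lower bound in (6) follows.

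Put $d_1^2=\|y(0)\|^2+2N\mu/(\sigma\nu)+1$. Choose a ball $\mathcal K$ containing the $(d_1+1)$-neighborhood of $\{f\le f(\bar x(0))+1\}$, and work up to the first exit of an $x_i$ from $\mathcal K$. Set

$$
q=\sum_i|\tilde x|_i^2,\qquad E=\sum_{\text{edges}}\frac{c_{ij}^2}{k_{ij}},\qquad Y(t)=\int_0^t\|y\|^2 .
$$

The adaptation law gives $\dot E=2\tilde x^TL_c\tilde x$ and $\int_0^tq\le C\varepsilon^2\sqrt E$. For $t\ge t_0$, the trigger gives

$$
\|e\|^2\le C\varepsilon^2(q+p^2). \tag{8}
$$

Connectivity gives $\|y\|^2\le Cq+2\|e\|^2$. Hence $Y\le C\varepsilon^2(1+\sqrt E)$.

By (4),

$$
\tfrac{d}{dt}f(\bar x)\le-\tfrac N2\|g\|^2+C\|y\|^2,\qquad
\tfrac d{dt}\|\zeta\|^2\le-\|\zeta\|^2+C(\|g\|^2+\|y\|^2). \tag{9}
$$

Thus $\|\zeta(t)\|^2+\int_0^t(\|g\|^2+\|\zeta\|^2)\le C(1+Y)$. Also,

$$
2y^TL_c\tilde x\ge\tilde x^TL_c\tilde x-e^TL_ce,\qquad
e^TL_ce\le\frac2\sigma\sum_iw_i\|e_i\|^2\le\frac2\sigma\Big(\frac q4+Np^2\Big).
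$$

Integrating $\frac d{dt}\|y\|^2$ and using the Cauchy–Schwarz inequality for $\int\|y\|\|\zeta\|$, we obtain

$$
\begin{aligned}
\|y\|^2+\tfrac12E&\le d_1^2-1+\tfrac12E(0)+C\int_0^tq+C(\sqrt Y+Y)\\
&\le d_1^2-1+C\varepsilon(1+\sqrt E).
\end{aligned}
$$

For small $\varepsilon$ this yields $\|y\|\le d_1$, $E\le4d_1^2$ and $Y\le C\varepsilon^2$. Then (9) gives (5), so no exit from $\mathcal K$ occurs. The bounds on $\zeta$ and $E$ give those on $v$ and $c$.

The signals $y$ and $g$ are square integrable and have bounded derivatives. They therefore tend to zero, and $x_i\to x^*$. Finally, $q\le C(\|y\|^2+\|e\|^2)$ and (8) give the bound on $e$ in (6). On the range of $\Pi$, the eigenvalues of $L_c$ are of order $\varepsilon^{-2}$, so (4) gives (7). ∎

*Remark 1:* We do not invoke [1, Theorem 1]. Its proof treats a lower bound on the disagreement as uniform in time. It also uses monotonicity of the stacked gradient, which can fail for nonconvex local costs.

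The gains converge. Let $L_\infty$ and $w_i^\infty$ be the limits of $L_c$ and $w_i$. For a unit vector $\xi\in S$, solve the Poisson equation

$$
\sum_jc_{ij}(\infty)a_{ij}(\phi_i-\phi_j)=\frac{(H_i-\lambda I)\xi}{1-\lambda},\quad i=1,\dots,N, \tag{10}
$$

and set

$$
\tau_i(\xi)=\frac{|\phi|_i}{2\sqrt{w_i^\infty}} .
$$

The solution $\phi=L_\infty^\dagger B\xi$ is unique up to a common shift, which does not affect $\tau_i$. If $\lambda$ is a simple eigenvalue, $\tau_i$ is a single number.

*Theorem 1:* Let Assumptions 1–3 hold, and let $\lambda<\min\{1,\nu/2\}$. For all sufficiently large $k$, every agent broadcasts infinitely often, $\xi(t)=Pg/\|Pg\|$ is defined for large $t$, and

$$
\limsup_{l\to\infty}\big|h^i_l-\tau_i(\xi(t^i_{l+1}))\big|\le C\delta k^{-1}, \tag{11}
$$

$$
C^{-1}k^{-3/4}\|(H_i-\lambda I)\xi\|\le\tau_i(\xi)\le C\delta k^{-3/4}. \tag{12}
$$

The convergence speed satisfies

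$$
\limsup_{t\to\infty}\left(\frac{\|\dot{\bar x}+g\|}{\|g\|}+\Big|\frac{\ln\|g\|}{t}+\lambda\Big|\right)\le C\delta k^{-1/2}. \tag{13}
$$

In particular:

i) If $H_i-\lambda I$ is injective on $S$, then $\inf_lh^i_l>0$, and eventually $C^{-1}k^{-3/4}\le h^i_l\le Ck^{-3/4}$.

ii) If $\delta=0$, then $h^i_l\to0$ for every agent.

*Proof 3:* The upper bound in (12) follows from $\|L_\infty^\dagger\|\le C\varepsilon^2$ and $w_i^\infty\ge C^{-1}\varepsilon^{-2}$. For the lower bound, the left side of (10) has norm at most $C\varepsilon^{-2}|\phi|_i$, and $w_i^\infty\le C\varepsilon^{-2}$. Statements i) and ii) follow from (11) and (12). We prove the rest in four steps.

*Step 1: An invariant cone.* Put

$$
\alpha=\|Pg\|,\qquad \eta=\zeta+Bg,\qquad \omega=\max_i\|\nabla^2f_i(\bar x)-H_i\| .
$$

Lemma 2 gives $\omega\to0$. Since $D(x^*)P=(1-\lambda)B$ and $BP=B$, (4) gives

$$
\begin{aligned}
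P\dot g&=-\lambda Pg+O(\|y\|+\omega\|g\|),\\
Q\dot g&=-\bar HQg+O(\|y\|+\omega\|g\|),\\
\dot\eta&=-\eta+O(\|Qg\|+\|y\|+\omega\|g\|).
\end{aligned}\tag{14}
$$

Fix $\lambda<\rho_1<\rho_2<\min\{1,\nu/2,\lambda_+\}$. For a small fixed $\beta>0$, the function $Z=\|Qg\|+\beta\|\eta\|$ satisfies

$$
\dot Z\le-\rho_2Z+C\|y\|+C\omega(\alpha+Z),\qquad \|\zeta\|\le\delta\alpha+Z/\beta. \tag{15}
$$

Let $W=Z+\Gamma\varepsilon^2\|y\|+\sqrt\varepsilon\,p$, where $\Gamma b\ge C+2$ for the constant $C$ in (15). When $\varepsilon$ and $\omega$ are small, (7) and (15) give

$$
\dot W\le-\rho_1W-\|y\|+C(\omega+\delta\varepsilon^2)\alpha .
$$

Here the term $\Gamma C\varepsilon p$ coming from (7) is absorbed by $(\nu/2-\rho_1)\sqrt\varepsilon\,p$.

Write $R=W/\alpha$ and $\hat y=\|y\|/\alpha$. For $R\le1$ we have $\alpha\le\|g\|\le2\alpha$, so

$$
|\dot\alpha/\alpha+\lambda|\le C(\hat y+\omega). \tag{16}
$$

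Choose $R_0\in(0,1]$ with $CR_0\le1/2$ for the constant in (16). For $R\le R_0$ it follows that

$$
\dot R\le-(\rho_1-\lambda)R-\tfrac12\hat y+C(\omega+\delta\varepsilon^2). \tag{17}
$$

Thus there is an $\omega_0>0$ such that, for small $\varepsilon$, the cone $R\le R_0$ is forward invariant while $\omega\le\omega_0$. Inside the cone $\hat y\le1/(\Gamma\varepsilon^2)$, so (16) prevents $\alpha$ from reaching zero.

*Step 2: The solution enters the cone.* On a fixed interval $[0,T]$, (5) gives $\int_0^T\|y\|\le C\sqrt T\varepsilon$. By (4) and Gronwall's inequality, $(\bar x,\zeta)$ converges uniformly there to $(s,\zeta^0)$ as $k\to\infty$. Here $s$ is the flow in Assumption 3, and

$$
\dot\zeta^0=-\zeta^0-D(s)g^0,\qquad \zeta^0(0)=\zeta(0).
$$

Mark quantities of this limit system by a superscript $0$. It satisfies (14) with $y=0$. Assumption 3(b) then gives

$$
\dot\alpha^0/\alpha^0\to-\lambda,\qquad \dot\eta^0=-\eta^0+o(\alpha^0).
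$$

Since $\lambda<1$, we obtain $Z^0/\alpha^0\to0$.

Fix $T$ so large that $Z^0(T)<R_0\alpha^0(T)$ and that $\max_i\|\nabla^2f_i-H_i\|\le\omega_0$ on a sublevel set of $f$ with level above $f(s(T))$. As $k\to\infty$, $W(T)\to Z^0(T)$ and $\alpha(T)\to\alpha^0(T)$. Hence $R(T)<R_0$ for large $k$. By (5), $\omega\le\omega_0$ on $[T,\infty)$. The solution therefore stays in the cone after $T$.

*Step 3: The limiting profile.* Inequality (17) gives

$$
R\le C\delta\varepsilon^2+o(1),\qquad \frac1t\int_T^t\hat y\le C\delta\varepsilon^2+o(1).
$$

Integrating (16), we find

$$
|t^{-1}\ln\alpha+\lambda|\le C\delta\varepsilon^2+o(1). \tag{18}
$$

Because $\lambda<\nu/2$, the ratio $p/\alpha$ decays exponentially when $\varepsilon$ is small.

Next, $\hat y\le R/(\Gamma\varepsilon^2)\le C$ for large $t$. So (7), (15) and (16) give

$$
\dot{\hat y}\le-\tfrac b2\varepsilon^{-2}\hat y+C\delta+o(1).
$$

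Together with (6), this yields

$$
\|y\|\le(C\delta\varepsilon^2+o(1))\alpha,\qquad \|e\|\le(C\delta\varepsilon^3+o(1))\alpha. \tag{19}
$$

Now (13) follows from (4), (18) and (19). By (14), we also have $\|P\dot g\|\le2\alpha$ for large $t$.

Put $\chi=y-L_\infty^\dagger Bg$. Since $Bg$ lies in the range of $\Pi$,

$$
\dot\chi=-L_\infty\chi-\eta+(L_\infty-L_c)y-L_ce-L_\infty^\dagger B\dot g+O(\|y\|).
$$

Every term after the first has norm at most $(C\delta\varepsilon+o(1))\alpha$. The first contracts at a rate of order $\varepsilon^{-2}$, while $|\dot\alpha|\le2\alpha$. Consequently

$$
\|\chi\|\le(C\delta\varepsilon^3+o(1))\alpha. \tag{20}
$$

Substituting back gives $\|\dot y\|\le(C\delta\varepsilon+o(1))\alpha$. Since $\dot x_i=\dot{\bar x}+\dot y_i$,

$$
\|\dot x_i+Pg\|\le(C\delta\varepsilon+o(1))\alpha. \tag{21}
$$

*Step 4: The events.* By (21) and $\|P\dot g\|\le2\alpha$, uniformly for $0\le h\le1$,

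$$
\|x_i(t)-x_i(t-h)\|=h\,\alpha(t)\big(1+O(h+\delta\varepsilon)+o(1)\big). \tag{22}
$$

Fix $h_0>0$ such that the last factor lies in $[1/2,2]$ for $h\le h_0$, small $\varepsilon$ and large $t$.

If agent $i$ were silent on $(t-h_0,t]$, its displacement would be at most $\|e_i(t)\|+\|e_i(t-h_0)\|$. For large $t$ this contradicts (19) and (22). So the agent broadcasts infinitely often. The time $A_i(t)$ since its last broadcast eventually satisfies

$$
A_i(t)\le2\|e_i(t)\|/\alpha(t)\le C\delta\varepsilon^3+o(1). \tag{23}
$$

Let $t=t^i_{l+1}$. Just before $t$ we have $T_i<0$. At $t$, condition (2) holds for a sample vector $x(t)+e'$ in which each $e'_j$ is either $e_j(t^-)$ or zero. This covers broadcasts induced by neighbors, in any order. The two inequalities give

$$
\Big|\,\|e_i(t^-)\|-\frac{|y(t)|_i}{2\sqrt{w_i(t)}}\Big|\le C\varepsilon\big(\|e(t^-)\|+p(t)\big).
$$

By (19) and (20),

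$$
\|e_i(t^-)\|=\alpha(t)\big(\tau_i(\xi(t))+O(\delta\varepsilon^4)+o(1)\big).
$$

This norm is also the left side of (22) with $h=h^i_l$, and (23) gives $h^i_l\le C\delta\varepsilon^3+o(1)$. Comparing the two expressions proves (11). ∎

*Remark 2:* Equation (10) describes a resistor network. The limiting gains determine the conductances, and each agent injects its curvature mismatch as a current. An agent's broadcast period is proportional to the norm of the voltage drops on its edges.

*Remark 3:* Theorem 1 quantifies the tradeoff noted in [1, Remark 3]. As $k$ grows, the asymptotic convergence exponent saturates at $\lambda$, while in case i) the broadcast rate grows as $k^{3/4}$. A factor $k^{1/2}$ comes from the smaller disagreement. The remaining $k^{1/4}$ comes from placing the gain inside the trigger.

We next bound the traffic from below in two natural cases with $\delta=0$.

*Theorem 2:* Under the hypotheses of Theorem 1, the following statements hold for every agent and all sufficiently large $k$.

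i) Suppose that all differences $f_i-f_j$ are affine. Fix $\gamma<\min\{1,\nu/2\}-\lambda$ before choosing $k$. Then $M_i(t)\ge e^{\gamma t}$ for large $t$.

ii) Suppose that all $f_i$ are convex and $\lambda=0$. Then $h^i_l\to0$, the quantity $\Lambda(t)=\ln(1/\|g(t)\|)$ is $o(t)$, and for large $t$,

$$
M_i(t)\ge C^{-1}k^{3/4}\,\frac{t^{3/2}}{\sqrt{\Lambda(t)}} . \tag{24}
$$

*Proof 4:* i) Here $D(s)\equiv0$, so $\delta=0$. We may assume $\gamma>0$. Choose $\rho$ with $\lambda+\gamma<\rho<\min\{1,\nu/2\}$. For a large fixed $\Gamma$ and small $\varepsilon$, (4) and (7) show that $V=\|\zeta\|+\Gamma\varepsilon^2\|y\|$ satisfies

$$
\dot V\le-\rho V+C\varepsilon p .
$$

Thus $\|e\|\le C_ke^{-\rho t}$ by (6). By (18) and (23), $A_i(t)\le e^{-(\rho-\lambda+o(1))t}$. Counting the broadcasts in $[t-1,t]$ proves the claim.

ii) For $\xi\in S$, the nonnegative numbers $\xi^TH_i\xi$ sum to zero. Since $H_i\succeq0$, this forces $H_i\xi=0$. Hence $\delta=0$, and Theorem 1 gives the first two assertions. Put

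$$
\psi=\frac{g^T\bar H(\bar x)g}{\|g\|^2},\qquad u=\frac{\|y\|}{\|g\|},\qquad z=\frac{\|\zeta\|}{\|g\|}.
$$

Step 3 gives $\psi\to0$ and $u\to0$, and shows that $p/\|g\|$ decays exponentially. Convexity gives

$$
\|\nabla^2f_i(\bar x)g\|^2\le Cg^T\nabla^2f_i(\bar x)g\le C\psi\|g\|^2 .
$$

Therefore (4) and (7) imply, for large $t$,

$$
\begin{aligned}
\dot\Lambda&=\psi+O(\sqrt\psi\,u)=o(1),\\
\dot z&\le-\tfrac12z+Cu+C\sqrt\psi,\\
\dot u&\le-\tfrac b2\varepsilon^{-2}u+z+C\varepsilon^{-1}p/\|g\| .
\end{aligned}
$$

Fix a late broadcast time $T$ of agent $i$, and let $\|\cdot\|_2$ be the norm of $L^2[T,t]$. Young's convolution inequality gives

$$
\|z\|_2\le C\|u\|_2+C\|\sqrt\psi\|_2+C_k,\qquad \|u\|_2\le C\varepsilon^2\|z\|_2+C_k .
$$

So $\|u\|_2\le C\varepsilon^2\|\sqrt\psi\|_2+C_k$. Integrating $\dot\Lambda$ then gives $\Lambda(t)\ge\frac12\|\sqrt\psi\|_2^2-C_k$. By (6) and (23), $A_i\le C\varepsilon(u+p/\|g\|)$, and hence

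$$
\int_T^tA_i^2\le C\varepsilon^6\Lambda(t)+C_k .
$$

The broadcasts divide $[T,t]$ into at most $M_i(t)$ pieces. A piece of length $h$ contributes $h^3/3$ to the integral. By convexity of $h^3$, the integral is at least $(t-T)^3/(3M_i(t)^2)$. Since $\Lambda(t)\to\infty$, (24) follows. ∎

Thus, under fast adaptation, a bounded broadcast rate at a degenerate minimizer requires a nonconvex local cost. For $n=1$ and $\lambda=0$, Theorem 1 gives an exact criterion: some agent has $\inf_lh^i_l>0$ if and only if some $f_j''(x^*)$ is negative.

The required mismatch can be created without changing the DOP. For each edge, draw $b_{ij}=-b_{ji}$ independently from a distribution with a density. Put $b_i=\sum_jb_{ij}$ and replace $f_i(s)$ by $f_i(s)+\frac{b_i}2\|s\|^2$.

*Corollary 1:* Let the hypotheses of Theorem 1 hold for the original costs. Almost surely, for all sufficiently large $k$ depending on the draw, algorithm (1)–(2) with the new costs converges to the same $x^*$. It satisfies (13), and every agent satisfies conclusion i) of Theorem 1.

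*Proof 5:* Since $\sum_ib_i=0$, the objects $f$, $\lambda$ and $P$ are unchanged, and so is Assumption 3. Each $b_i$ has a density. Hence all matrices $H_i+(b_i-\lambda)I$ are almost surely invertible, and Theorem 1 applies. ∎

Finally, the condition $\lambda<\nu/2$ cannot simply be dropped. If the exponential term is the slowest signal, the mechanism of [7] applies regardless of the mismatch.

*Theorem 3:* Let Assumptions 1, 2 and 3(a) hold, and let $\nu/2<\min\{1,\lambda\}$. For all sufficiently large $k$, every sufficiently late inter-event time is at least $C^{-1}k^{-1/2}$.

*Proof 6:* Fix $\nu/2<\rho<\min\{1,\lambda\}$. Take $\beta$ small, then $\Gamma$ large, then $\varepsilon$ small. By (4) and (7), the function $V=\|g\|+\beta\|\zeta\|+\Gamma\varepsilon^2\|y\|$ satisfies $\dot V\le-\rho V+C\varepsilon p$ for large $t$.

Eventually, therefore, $V\le C\varepsilon p$. Then (7) and (6) give $\|y\|+\|e\|\le C\varepsilon p$, and (4) gives $\|\dot x\|\le C\varepsilon^{-1}p$. A broadcast requires $\|e_i\|\ge C^{-1}\varepsilon p$. So every late inter-event time $h$ satisfies $he^{\nu h/2}\ge C^{-1}\varepsilon^2$, which proves the claim. ∎

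## IV. ILLUSTRATIVE EXAMPLES

Both examples are deductions from the theorems. They assume Assumption 3 and a sufficiently large $k$.

*Example 1:* Take two agents with $a_{12}=1$ and scalar costs

$$
f_1(s)=\tfrac{\lambda+d}2s^2+s,\qquad f_2(s)=\tfrac{\lambda-d}2s^2-s,\qquad 0<\lambda<\min\{1,\nu/2\}.
$$

Write $c=c_{12}(\infty)$. For $d\ne0$, solving (10) shows that the late inter-event times of both agents equal

$$
\frac{|d|}{2(1-\lambda)\,c\sqrt{1+\sigma c}}\,\big(1+O(k^{-1/4})\big).
$$

At a given limiting gain, this period keeps increasing when $|d|$ passes $\lambda$ and one cost becomes concave. For $d=0$ the two costs are strongly convex with equal curvature. The broadcast count then grows exponentially in time, by Theorem 2.

*Example 2:* On any connected graph, let

$$
f_i(s)=\tfrac14\|s\|^4+\ell_i^Ts+\tfrac{b_i}2\|s\|^2,\qquad \sum_i\ell_i=0,\quad\sum_ib_i=0 .
$$

Here $x^*=0$, $\lambda=0$ and $g=\|\bar x\|^2\bar x$. By (13), eventually $1\le\frac d{dt}\|\bar x\|^{-2}\le3$. By (19), $\|y\|=O(\|\bar x\|^3)$. So for any choice of the $b_i$, reaching accuracy $r$ takes time $\Theta(r^{-2})$ as $r\to0$.

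If all $b_i=0$, every local cost is strictly convex. Theorem 2 shows that each agent then sends $\exp(\Omega(r^{-2}))$ messages. If all $b_i\ne0$, some local costs are nonconvex. Theorem 1 shows that each agent then sends $\Theta(k^{3/4}r^{-2})$ messages. Both statements hold for every fixed $\sigma,\mu,\nu>0$.

## V. CONCLUSIONS

For fast adaptation, generic initial states and $\lambda<\min\{1,\nu/2\}$, we have determined the long-run inter-event times of the algorithm in [1], up to $O(1/k)$, in terms of its limiting gains. Curvature mismatch is what keeps the broadcast rate bounded, and at a degenerate minimizer it requires nonconvex local costs. The required size of $k$ depends on the costs, the graph, the trigger parameters and the initial state. We have not treated small $k$, the boundary $\nu=2\lambda$, or the case in which both $\lambda\ge1$ and $\nu\ge2$.
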